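\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\OPT}{\mathbf{OPT}}

\title{A Short Proof that Spiking Neural Networks Solve $\ell_1$ Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chou, Chung, and Lu [ITCS 2019] studied a simple \emph{spiking neural network} (SNN) as an algorithm for $\ell_1$ minimization. Their main theorem says that, when the spiking strength is below a bound that depends only on the input matrix, the firing rate is an $\epsilon$-approximate solution after time $O(1/\epsilon^2)$.

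We give a short proof from one potential function and weak duality. It shows more: the $\ell_1$ norm of the firing rate \emph{never} exceeds the optimum, time $O(1/\epsilon)$ suffices, and the matrix may be degenerate. For the matrices they consider, our bound on the spiking strength is an explicit polynomial in their parameter, of degree linear in the dimension. A separate construction shows that the theorem is false if one polynomial is required to serve all dimensions.
\end{abstract}

\section{Introduction}

The study of \emph{natural algorithms}~\cite{Cha12} asks which computational problems a biological dynamics solves, and how fast. For networks of integrate-and-fire neurons, Barrett, Den\`eve, and Machens~\cite{BDM13} observed that firing rates are predicted by a quadratic program. Chou, Chung, and Lu~\cite{CCL19} went further. Their main theorem says that a simple network of this kind finds the solution of $A\bx=\bb$ with the least $\ell_1$ norm.

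Their argument couples the network to an ideal process and $m-1$ auxiliary processes, where $m$ is the number of equations. It follows these processes toward the dual optimum, and returns to the primal through the KKT conditions and perturbation theory. In this work, we count the spikes directly and never need to know where the network is heading.

\subsection{Spiking Neural Networks}

Let $A\in\R^{m\times n}$ and $\bb\in\R^m$. The \emph{two-sided simple SNN} has $n$ neurons. Their potentials $\bu\in\R^n$ start at $\mathbf 0$ and are charged at the constant rate $A^\top\bb$. When $\bu_i$ crosses $\pm1$, neuron $i$ fires a spike of that sign, which adds $\mp\alpha A^\top A_i$ to $\bu$. Here $A_i$ is the $i$th column of $A$, and $\alpha>0$ is the \emph{spiking strength}. The output is the \emph{firing rate}
\[
\bx_i(t)=\frac{\alpha}{t}\cdot\bigl(\text{number of positive minus negative spikes of neuron $i$ in $[0,t]$}\bigr).
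\]
Spikes are weighted by $\alpha$, as they are in the analysis of~\cite[Section~4]{CCL19}.

\subsection{Our Results}

\paragraph{Simple SNN solves the $\ell_1$ minimization problem.}
Write $\OPT$ for the least $\ell_1$ norm of a solution to $A\bx=\bb$.

\begin{theorem}[informal]
For every $A$ of rank $m$ there is $\alpha(A)>0$ such that, for all $\bb$ and all $0<\alpha\le\alpha(A)$, we have $\|\bx(t)\|_1\le\OPT$ at all times and $\|\bb-A\bx(t)\|_2=O(1/t)$.
\end{theorem}

The formal statement is Theorem~\ref{thm:general}. The main theorem of~\cite{CCL19} (Theorem~5 there) follows as Theorem~\ref{thm:nice}, with a better rate.

\paragraph{The polynomial must depend on the dimension.}
Theorem~5 of~\cite{CCL19} first fixes the instance and then asserts that some polynomial in $\gamma(A)/(n\lambda_{\max})$ is an admissible bound on $\alpha$. (These parameters are defined in Section~\ref{sec:prelim}.) We prove the statement in this order, with a polynomial of degree $3m+4$ that depends only on $m$. One might also read it as promising a single polynomial for all $m$. That reading is false.

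\begin{theorem}[informal]
No fixed polynomial in $\gamma(A)/(n\lambda_{\max})$ is a small enough bound on $\alpha$ to guarantee that $\|\bx(t)\|_1\to\OPT$.
\end{theorem}

The formal statement is Theorem~\ref{thm:lower} in Appendix~\ref{app:lower}. The proof of the main theorem does not use it.

\subsection{Related Work}

\paragraph{SNNs for optimization.}
The closest work is~\cite{CCL19}; see also the exposition in~\cite{Cho23}. We know of no other proof of its main theorem. From it we take the dual view of the dynamics, and the idea of pairing the state with a nearby point on a face of a polytope (its \emph{ideal coupling}). Tang, Lin, and Davies~\cite{TLD17} prove convergence in the limit for a related network that solves a Lasso problem. Mancoo, Keemink, and Machens~\cite{MKM20} interpret a broad class of SNNs as solvers of linear and quadratic programs.

\paragraph{Dynamics in polytopes.}
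Lemma~\ref{lem:cascade} is the classical distance argument for the relaxation method~\cite{Agm54,MS54}. Our potential is a smoothed support function, as in~\cite{Nes05}, plus a reward for faces of low dimension. Giving each dimension its own scale is a known device. Related arguments appear for the perceptron~\cite{BL70}, the Skorokhod problem~\cite{DI91}, and error diffusion~\cite{AKM05}. The proof of Lemma~\ref{lem:snap} includes an elementary error bound in the spirit of Hoffman~\cite{Hof52}, and the amplifier in the appendix resembles a chain of play operators~\cite{KP89}. We prove what we need from these sources.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Throughout, $A\in\R^{m\times n}$ has rank $m$, $\bb\ne\mathbf 0$, and $\|\cdot\|$ is the Euclidean norm. Let $\lambda=\lambda_{\max}$ and $\lambda_{\min}$ be the largest and smallest non-zero eigenvalues of $A^\top A$. Put $[\pm n]=\{\pm1,\dots,\pm n\}$ and $A_{-i}=-A_i$. The \emph{dual polytope} and its \emph{walls} are
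\[
\cP=\{\bv\in\R^m:\|A^\top\bv\|_\infty\le1\},\qquad W_j=\{\bv:A_j^\top\bv=1\}\quad(j\in[\pm n]).
\]
Every $\bp\in\cP$ has $\lambda_{\min}\|\bp\|^2\le\|A^\top\bp\|^2\le n$, so $\|\bp\|\le R:=\sqrt{n/\lambda_{\min}}$. Also $\|A_j\|\le\sqrt\lambda$.

Call $g\in(0,1]$ a \emph{gap} of $A$ if, for every extreme point $\bw$ of $\cP$ and every $j$, the slack $1-A_j^\top\bw$ is either $0$ or at least $g$. Every $A$ has a gap, since $\cP$ has finitely many extreme points.

\subsection{$\ell_1$ minimization}

A vector $\bx$ is an \emph{$\epsilon$-approximate solution} if $\|\bb-A\bx\|\le\epsilon\|\bb\|$ and $\|\bx\|_1\le(1+\epsilon)\OPT$. If $\bx^*$ is optimal, then $\bp^\top\bb=(A^\top\bp)^\top\bx^*$, which gives weak duality:
\begin{equation}\label{eq:weak}
\bp^\top\bb\le\OPT\qquad\text{for all }\bp\in\cP.
\end{equation}

\begin{definition}[niceness~\cite{CCL19}]\label{def:nice}
Let $\Gamma$ range over the $m$-element subsets of $[n]$. A \emph{vertex} is a point $\bv$, not necessarily in $\cP$, with $A_\Gamma^\top\bv\in\{\pm1\}^m$ for some $\Gamma$. The niceness parameter $\gamma(A)$ is the largest $\gamma$ such that
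(1)~each column of each $A_\Gamma$ is at distance at least $\gamma$ from the span of the other columns of $A_\Gamma$;
(2)~distinct vertices are at distance at least $\gamma$; and
(3)~each coordinate of each vertex has absolute value at least $\gamma$.
\end{definition}

\section{A simple analysis of the SNN algorithm for $\ell_1$ minimization}

\subsection{Dual SNN}

Following~\cite{CCL19}, write $\bu=A^\top\bv$. The state $\bv$ starts at $\mathbf 0$ and makes two kinds of moves.
\begin{itemize}
\item \emph{Charging.} Time advances, and $\bv$ moves with velocity $\bb$ inside $\cP$.
\item \emph{A round of spikes.} A non-empty set $S$ of walls with $A_j^\top\bv\ge1$ fires, and $\bv$ instantly becomes $\bv-\alpha\sum_{j\in S}A_j$.
\end{itemize}
One round may trigger others. As in~\cite[Section~3.6]{CCL19}, charging resumes when this \emph{cascade} is over and $\bv$ is back in $\cP$. In that paper all neurons beyond the threshold fire together. We allow any choice of $S$, so conventions about ties do not matter. If $\bv(t)\in\cP$ is the state at time $t$ after any cascade, then
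\begin{equation}\label{eq:state}
\bv(t)=t\,(\bb-A\bx(t)).
\end{equation}

\begin{theorem}\label{thm:general}
Let $g$ be a gap of $A$, let $L=8R\sqrt\lambda/g$, and let $0<\alpha\le1/(\lambda L^{m+1})$. Then for every $\bb$ and every $t>0$,
\[
\|\bx(t)\|_1\le\OPT\qquad\text{and}\qquad\|\bb-A\bx(t)\|\le R/t.
\]
\end{theorem}

\begin{theorem}\label{thm:nice}
Suppose that the rows of $A$, or its columns, have unit norm, and that $\gamma(A)>0$. If
\[
0<\alpha\le\Bigl(\frac{\gamma(A)}{2n\lambda_{\max}}\Bigr)^{3m+4},
\]
then for every $\epsilon>0$ and every $t\ge\frac{\sqrt{n/\lambda_{\min}}}{\epsilon\|\bb\|}$, the firing rate $\bx(t)$ is an $\epsilon$-approximate solution.
\end{theorem}

\begin{remark}
The time bound in~\cite{CCL19} is of order $t_0=m^2n\|\bb\|^2/(\epsilon^2\lambda_{\min}\OPT)$. It presumes that $\bb$ is not too small. Indeed, scaling $\bb$ toward zero slows the network and also shrinks $t_0$, until no neuron has fired by time $t_0$. Since $\OPT\le\sqrt n\,\|A^\dagger\bb\|\le R\|\bb\|$, our bound is at most $t_0\cdot\epsilon/(m^2\|\bb\|^2)$. For $\|\bb\|\ge1$ it is thus better by a factor of at least $m^2/\epsilon$.
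\end{remark}

\subsection{Overview of the proof}

The residual bound is immediate from~\eqref{eq:state}. For the $\ell_1$ norm, we want a potential that gains at most $\OPT$ per unit of time and loses at least $\alpha$ per spike. By~\eqref{eq:weak}, a linear function $\bv\mapsto\bp^\top\bv$ with $\bp\in\cP$ has the first property. It has the second for the walls that contain $\bp$. So we take a maximum of such functions, with offsets that put the maximizer on every wall near $\bv$.

Assume the hypotheses of Theorem~\ref{thm:general}, and note that $L\ge8$. Put $r=\alpha\lambda R$. Give each non-empty face $F$ of $\cP$, including $\cP$ itself, the radius $\rho_F=L^{m-\dim F}\,r$, and define
\begin{equation}\label{eq:potential}
\Phi(\bv)=\max_{F}\ \max_{\bp\in F}\ \Bigl(\bp^\top\bv-\tfrac12\|\bp\|^2+\tfrac12\rho_F^2\Bigr).
\end{equation}

\subsection{Only nearby walls fire}

\begin{lemma}\label{lem:cascade}
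If $\alpha\lambda\le1$, then every cascade is finite, and its states lie in a ball of radius $r=\alpha\lambda R$.
\end{lemma}

\begin{proof}
Let the cascade start at $\bv_0\in\cP$, and put $\bc=(1-\alpha\lambda)\bv_0$, so that $\|\bv_0-\bc\|\le r$. Suppose a round $S$ takes $\bv$ to $\bv'$. Each $j\in S$ has $A_j^\top(\bv-\bc)\ge\alpha\lambda$. Also $\|\sum_{j\in S}A_j\|^2\le\lambda|S|$. Hence
\[
\|\bv'-\bc\|^2\le\|\bv-\bc\|^2-2\alpha^2\lambda|S|+\alpha^2\lambda|S|\le\|\bv-\bc\|^2-\alpha^2\lambda.\qedhere
\]
\end{proof}

\subsection{The maximizer lies on every nearby wall}

\begin{lemma}\label{lem:snap}
Let $\bv\in\cP$, and let $(F,\bp)$ attain the maximum in~\eqref{eq:potential}. If $A_j^\top\bv\ge1-2r\sqrt\lambda$, then $A_j^\top\bp=1$.
\end{lemma}

\begin{proof}
Completing the square shows that $(F,\bp)$ minimizes the \emph{cost} $\|\bv-\bp\|^2-\rho_F^2$. The pair $(\cP,\bv)$ has negative cost, so $\|\bv-\bp\|\le\rho_F$. We have $r\le\rho_F\le L^mr\le R/L$, so the slack $s=1-A_j^\top\bp$ satisfies
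\[
s\le3\rho_F\sqrt\lambda\le 3g/8.
\]
Suppose $s>0$. Write $\bp$ as a convex combination of extreme points of $F$. Those outside $W_j$ have slack at least $g$, so their total weight is at most $s/g<1$. Discard them and rescale the other weights. Since $\cP$ has diameter at most $2R$, this gives a point $\bq\in F\cap W_j$ with
\[
\|\bv-\bq\|\le\rho_F+2Rs/g\le\rho_F+\tfrac34L\rho_F\le\tfrac78L\rho_F.
\]
Now $F\cap W_j$ misses $\bp$, so it is a proper face of $F$ and its radius is at least $L\rho_F$. The pair $(F\cap W_j,\bq)$ therefore costs at most $-\frac{15}{64}L^2\rho_F^2<-\rho_F^2$. This is less than the cost of $(F,\bp)$, a contradiction.
\end{proof}

\subsection{The convergence of the firing rate}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By~\eqref{eq:weak}, charging for time $h$ raises each term in~\eqref{eq:potential}, and hence $\Phi$, by at most $h\cdot\OPT$.

Consider a cascade of $k$ spikes from $\bv_0$ to $\bv_1\in\cP$, and let $(F,\bp)$ attain $\Phi(\bv_1)$. By Lemma~\ref{lem:cascade}, every wall $j$ that fired has $A_j^\top\bv_1\ge1-2r\sqrt\lambda$. By Lemma~\ref{lem:snap}, it has $A_j^\top\bp=1$. Using the same pair $(F,\bp)$ at $\bv_0$ gives
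\[
\Phi(\bv_0)\ge\Phi(\bv_1)+\bp^\top(\bv_0-\bv_1)=\Phi(\bv_1)+\alpha k.
\]
Finally, $\Phi$ is convex, and it is even because $\cP=-\cP$. So it is smallest at $\mathbf 0$. If $N$ spikes have been fired by time $t$, we get
\[
0\le\Phi(\bv(t))-\Phi(\mathbf 0)\le t\cdot\OPT-\alpha N.
\]
Thus spikes do not accumulate in finite time, and $\|\bx(t)\|_1\le\alpha N/t\le\OPT$. The residual bound follows from~\eqref{eq:state} and $\|\bv(t)\|\le R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nice}]
We only have to bound $L$ in terms of $\gamma=\gamma(A)$. Under either normalization $\lambda\ge1$, and some column has norm at most $1$, so $\gamma\le1$. By condition~(1), the rows of $A_\Gamma^{-1}$ have norm at most $1/\gamma$. Hence $\lambda_{\min}\ge\gamma^2/m$.

Next, $\gamma^2$ is a gap. Let $\bw$ be an extreme point of $\cP$, say with $A_\Gamma^\top\bw\in\{\pm1\}^m$, and suppose $\bw\notin W_j$. If $|j|\in\Gamma$, the slack is $2$. Otherwise, replace one of the $m$ equations for $\bw$ by that of $W_j$. This defines a vertex $\bw'\ne\bw$, and $\bw'-\bw$ is normal to the hyperplane $H$ spanned by the $m-1$ retained columns. By conditions (1) and~(2),
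\[
1-A_j^\top\bw=A_j^\top(\bw'-\bw)=\operatorname{dist}(A_j,H)\cdot\|\bw'-\bw\|\ge\gamma^2.
\]
With $g=\gamma^2$ we get $L\le8\sqrt{mn\lambda}/\gamma^3\le(2n\lambda/\gamma)^3$. So $\lambda L^{m+1}\le(2n\lambda/\gamma)^{3m+4}$, and Theorem~\ref{thm:general} applies.
\end{proof}

\begin{remark}
If $\alpha$ may depend on $\epsilon\le1$, then $\alpha\le\epsilon/\lambda$ is enough. Use the potential $\frac12\|\bv\|^2$. It gains at most $\OPT$ per unit of time and loses at least $\alpha(1-\alpha\lambda/2)$ per spike. Hence $\|\bx(t)\|_1\le\OPT/(1-\epsilon/2)\le(1+\epsilon)\OPT$ for all $t$.
\end{remark}

\appendix
\section{No single polynomial serves all dimensions}\label{app:lower}

A polynomial that is positive for small $z>0$ exceeds some power $z^c$ there. The following theorem therefore rules out every such polynomial.

\begin{theorem}\label{thm:lower}
For every integer $c\ge1$ there are instances $(A,\bb)$ with $z=\gamma(A)/(n\lambda_{\max})$ positive and arbitrarily small, and spiking strengths $0<\alpha\le z^c$, such that $\liminf_{t\to\infty}\|\bx(t)\|_1>\OPT$ for every choice of the firing sets. One can take $A$ to have unit rows, or to have unit columns.
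\end{theorem}

The argument in~\cite[Section~3.5]{CCL19} arrives at a polynomial of fixed degree. It takes the entries of $(A_\Gamma^\top A_\Gamma)^{-1}\mathbf 1$ to be at least $\gamma(A)$ for each active set $\Gamma$, which is not among the conditions of Definition~\ref{def:nice}. We do not claim that our degree $3m+4$ is the best possible.

We first build a network that magnifies the jitter caused by spikes through $K$ stages, with a condition number that does not grow from stage to stage. We then place a suboptimal wall within reach of this jitter. Fix $K=14c+2$, let $J$ be a large integer, and put $\delta=J^{-K/3}$. Asymptotic notation refers to $J\to\infty$. Note that $\delta=o(1/J)$.

\subsection{An amplifier}

There are $\delta^{-3}$ \emph{clock} neurons $\ell\in[J]^K$, and two neurons $k^+,k^-$ for each \emph{stage} $k\in[K]$. For a vector $\by$ indexed by these neurons, put $\Sigma_0=\sum_\ell y_\ell$, $\Sigma_k=y_{k^+}+y_{k^-}$, and $\Delta_k=y_{k^+}-y_{k^-}$. Define a symmetric matrix $G$ by
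\[
\by^\top G\by=(1+\delta^3)\sum_\ell y_\ell^2+\sum_{k=1}^K\bigl(\delta^3\Sigma_k^2+\Delta_k^2-2\delta^2\Sigma_{k-1}\Delta_k\bigr).
\]
Its diagonal entries are all $1+\delta^3$. Its eigenvalues lie in $[\delta^3,3]$, because $2\delta^2|\Sigma_{k-1}\Delta_k|\le\sqrt\delta\,(\delta^3\Sigma_{k-1}^2+\Delta_k^2)$ and $\delta^3\Sigma_0^2\le\sum_\ell y_\ell^2$. Rescale by $Z_k=\delta^{k+3}\Sigma_k$ and $D_k=\delta^k\Delta_k$, with $D_{K+1}=0$. Then $Z_0$ is the mean of the clocks, and
\begin{equation}\label{eq:rule}
(G\by)_\ell=(1+\delta^3)y_\ell-\delta D_1,\qquad
\delta^k(G\by)_{k^\pm}=Z_k\pm(D_k-Z_{k-1})-\delta D_{k+1}.
\end{equation}

Call $\by$ \emph{feasible} if $G\by\ge0$. An \emph{orbit} with rates $\omega_j>0$ alternates between charging and finite cascades. During charging, $\by$ is feasible and each $y_j$ falls at rate $\omega_j$. In a round, some neurons $j$ with $(G\by)_j\le0$ fire, and their $y_j$ increase by $1$.

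\begin{lemma}\label{lem:amp}
Let $J$ be large. For every $M\ge1$ there are rates $\omega_j>0$ and a time $t^*$ with the following property. Suppose that, on a time interval of length $t^*$, an orbit has $\|\by\|_\infty\le M$ and $y_\ell\equiv\phi-\omega_\ell t\pmod 1$ for all clocks, with a common constant $\phi$. Then $Z_K\ge3^{-K-1}$ at some state in this interval.
\end{lemma}

\begin{proof}
Let $B=\lceil4M\rceil+3$, and let $T$ be an integer that is large in terms of $K$, $J$, and $M$. Set
\[
\omega_\ell=1+\sum_{i=1}^K\ell_iT^{-i},\qquad \omega_{k^+}=\omega_{k^-}=\nu_k:=T^{1/2-k}.
\]
Note that $D_k$ changes only when stage $k$ fires.

\medskip\noindent\textbf{Step 1: quiet clocks give quiet stages.}
\emph{Suppose that on some time interval all $|D_i|\le X$, where $X\ge1$, and $Z_0$ stays in a range of length $h\ge8\delta X$. Then, for $k\in[K]$, after the first $3kM/\nu_k$ time units we have}
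\[
-\delta X\le Z_k\le h/2+3\delta X.
\]
This range has length at most $h$. So by induction we may assume that $Z_{k-1}$ stays within $h/2$ of a number $\xi$, and allow $3M/\nu_k$ further time units. The lower bound holds at feasible states by~\eqref{eq:rule}, and spikes never lower $Z_k$.

Call a state \emph{high} if $Z_k>h/2+2\delta X$. In a high state, \eqref{eq:rule} lets $k^\pm$ fire only if $\pm(D_k-\xi)<-\delta X$. The spike then moves $D_k$ by $\delta^k$ toward $\xi$ without crossing it. So in a stretch of high states only one of $k^+,k^-$ fires. It does so at most $2X\delta^{-k}$ times, raising $Z_k$ by at most $2\delta^3X$. The other neuron is silent, so the stretch lasts at most $2M/\nu_k$. Apart from a stretch in progress at the outset, every stretch begins with $Z_k\le h/2+2\delta X+2\delta^3$. This proves the upper bound.

\medskip\noindent\textbf{Step 2: the feedback is small.}
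\emph{After a delay that depends only on $K,J,M,T$, all $|D_k|\le3$ and all clocks lie in $[-3\delta,1+3\delta]$.}

Suppose all $|D_k|\le X$ from some time on, where $X\ge1$. Each clock fires within $3M$ time units, and by~\eqref{eq:rule} it then stays in $[-\delta X,1+\delta X]$. Step~1 with $h=1+8\delta X$ gives $|Z_k|\le h$ for all $k$ after a further delay. By~\eqref{eq:rule}, feasible states then have $|D_k|\le2h+\delta X$, and $k^\pm$ fires only if $\pm D_k\le2h+\delta X$. So all states have $|D_k|\le2h+2\delta X=2+18\delta X$. Starting from $X=2M$, finitely many repetitions give the claim.

\medskip\noindent\textbf{Step 3: every stage oscillates.}
Let $t^*$ be this delay plus $2T^K$. After the delay there is then an interval $[qT^K,(q+1)T^K)$ with $q$ an integer. Call it a \emph{$K$-block}. For $k\ge1$, split each $k$-block into $T$ equal parts, and call the first $B$ of them \emph{$(k-1)$-blocks}. We show by induction that \emph{every $k$-block contains two feasible states whose values of $Z_k$ differ by at least $3^{-k-1}$}. This proves the lemma, since $Z_K\ge0$ at feasible states.

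In a $0$-block, each $t/T^i$ with $i\in[K]$ is within $B/T$ of an integer. So every clock is within $\delta$ of $\phi-t$ modulo $1$. By Step~2, $Z_0$ is within $\delta$ of $1/4$ when $\phi-t\equiv1/4$, and within $\delta$ of $3/4$ when $\phi-t\equiv3/4$. This settles $k=0$. Now consider a $k$-block with $k\ge1$.

\emph{A large value.} Its $(k-1)$-blocks have total length $BT^{k-1}\le1/\nu_k$. In this time each of $k^+,k^-$ fires at most $2M+1$ times. So in one of these $B$ blocks neither fires, and $D_k$ is constant. By induction, $|D_k-Z_{k-1}|\ge3^{-k}/2$ at some feasible state there. Then~\eqref{eq:rule} gives $Z_k\ge3^{-k}/2-3\delta$.

\emph{A small value.} Consider the times in the block at which the fractional part of $t/T^k$ lies in $[1/J,(1+\delta)/J]$. Group the clocks that differ only in $\ell_k$. Modulo $1$, the clocks of a group are within $\delta$ of $J$ points of $[0,1)$ spaced $1/J$ apart. The mean of these points is within $1/(2J)$ of $1/2$. By Step~2, a clock is within $\delta$ of its point as a real number, unless that point is within $4\delta$ of an integer. This exception applies to at most one clock in the group, and adds at most $1$ to its error. Hence $|Z_0-1/2|\le2/J$. These times form an interval of length $\delta T^k/J>3KM/\nu_k$. So Step~1, with $X=3$ and $h=4/J$, gives $Z_k\le4/J$ at its end.

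The two values differ by at least $3^{-k}/2-3\delta-4/J\ge3^{-k-1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The matrix.}
Put $\mu=\delta^7$. Let $G'$ be block diagonal with three blocks. The first is $3\times3$, with diagonal entries $1$ and off-diagonal entries $-(1-\mu^2)/2$. The second is $G/(1+\delta^3)$. The third is an identity matrix, sized so that $G'$ has order $d=\Theta(\delta^{-3})$ and $m=d+2$ is a power of two. One eigenvalue of $G'$ is $\mu^2$, and the others lie in $[\delta^3/2,3]$.

Take unit vectors $A_1,\dots,A_d\in\R^m$ with Gram matrix $G'$, and orthonormal vectors $A_{d+1},A_{d+2}$ orthogonal to them. Let $n=m+1$ and
\begin{equation}\label{eq:extra}
A_n=\beta(A_{d+1}+A_{d+2})-\theta\sum_{j=1}^dA_j,\qquad\text{where }2\beta=1+(d-\tfrac12)\theta,
\end{equation}
and $\theta>0$ is chosen so that $\|A_n\|=1$. Since $\|\sum_{j\le d}A_j\|^2\le3d$, we have $\theta d\to\sqrt2-1<1/2$ and $\beta<1$. The eigenvalues of $AA^\top$ lie in $[\mu^2,4]$, and all but the least are at least $\delta^3/2$. Choose coordinates in which an orthonormal eigenbasis of $AA^\top$ forms a Hadamard matrix with entries $\pm1/\sqrt m$. Then all rows of $A$ have norm $\sqrt{n/m}$.

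\paragraph{The matrix is nice.}
Write $u_j=A_j^\top\bv$. By~\eqref{eq:extra},
\begin{equation}\label{eq:relation}
u_n-\beta(u_{d+1}+u_{d+2})+\theta\sum_{j=1}^du_j=0.
\end{equation}
On the other hand, $|{\pm1}+\beta(\pm1\pm1)|$ is $1$, $2\beta+1$, or $(d-\frac12)\theta$. So for all signs,
\begin{equation}\label{eq:parity}
|{\pm1}+\beta(\pm1\pm1)+\theta k|\ge\theta/2\qquad\text{for all integers }|k|\le d.
\end{equation}
We check the three conditions of Definition~\ref{def:nice}.
\begin{enumerate}
\item By~\eqref{eq:relation}, each $|u_i|$ is at most $O(d)$ times the largest of the others. So every $A_\Gamma$ has least singular value $\Omega(\mu/d)=\Omega(\delta^{10})$, and this bounds the required distances from below.
\item At a vertex, $m$ of the $u_i$ are $\pm1$. By~\eqref{eq:relation} and~\eqref{eq:parity}, the remaining one is at least $\theta/2$ away from $\pm1$. So distinct vertices differ by at least $\theta/2$ in some $u_i$, and hence in norm.
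\item At a vertex, $|u_1+u_2+u_3|\ge1/2$. This follows from parity if all three are $\pm1$, and from~\eqref{eq:relation} and~\eqref{eq:parity} otherwise. As $\|A_1+A_2+A_3\|=\sqrt3\mu$, we get $\|\bv\|=\Omega(\delta^{-7})$. But $\|A^\top\bv\|=O(d)$, so the part of $\bv$ orthogonal to the least eigenvector has norm $O(\delta^{-9/2})$. Each coordinate of $\bv$ therefore has absolute value at least $\Omega(\delta^{-7}/\sqrt m)-O(\delta^{-9/2})\ge1$.
\end{enumerate}
Thus $\gamma(A)=\Omega(\delta^{10})$, and $\Omega(\delta^{13})\le z\le1/n$.

\paragraph{The input.}
Let $\alpha=\delta^{K-1}=o(z^c)$. Apply Lemma~\ref{lem:amp} with $M=3\sqrt d/(\alpha\mu^2)$, and put $\omega_j=1$ on the other two blocks of $G'$. Let
\[
\bb=A_{d+1}+A_{d+2}+\alpha\sum_{j=1}^d\omega_jA_j.
\]
Since $R=O(\delta^{-9})$, Lemma~\ref{lem:cascade} shows that potentials change by $o(1)$ within a cascade. So at all states $|u_j|\le1+o(1)$, and
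\begin{equation}\label{eq:un}
|u_n-\beta(u_{d+1}+u_{d+2})|<1/2.
\end{equation}

Define $\by\in\R^d$ by $\alpha(G'\by)_j=1-u_j$ for $j\le d$. Then $\|\by\|_\infty\le M$ always, and~\eqref{eq:rule} gives
\begin{equation}\label{eq:small}
Z_K=O(\delta^K/\alpha)=O(\delta).
\end{equation}
Charging lowers each $y_j$ at rate $\omega_j$. A spike of neuron $j\le d$ adds its sign to $y_j$, and a spike of neuron $n$ shifts all $y_j$ equally. The clocks are equal at time $0$ by~\eqref{eq:rule}. Hence the numbers $y_\ell+\omega_\ell t$ always agree modulo $1$.

\paragraph{Neuron $n$ never fires a negative spike.}
We claim that $u_{d+1}$ and $u_{d+2}$ stay in $[0,1]$ and within $\alpha$ of each other. Charging preserves this. While it holds, neurons $d+1$, $d+2$, and $n$ fire no negative spikes, by~\eqref{eq:un}, and no other neuron affects these two potentials. A positive spike of $d+1$ or $d+2$ lowers a potential equal to $1$ by $\alpha$. A positive spike of $n$ lowers both by $\alpha\beta$, and by~\eqref{eq:un} it occurs only when their sum exceeds $1/2$. So rounds also preserve the claim.

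\paragraph{Neuron $n$ fires in every interval of length $t^*+2$.}
Suppose it is silent in such an interval. After two time units, $u_{d+1}$ and $u_{d+2}$ stay in $[1-\alpha,1]$. From then on, at states in $\cP$, the constraint $u_n\le1$ gives
\[
\sum_{j=1}^d(1-u_j)\le\frac12+\frac{2\alpha}\theta\le1.
\]
So $u_j\ge-o(1)$ at all states, and no neuron $j\le d$ fires a negative spike. The amplifier coordinates of $\by$ then form an orbit to which Lemma~\ref{lem:amp} applies. This contradicts~\eqref{eq:small}.

\paragraph{The firing rate is not optimal in the limit.}
We have shown that $\liminf\bx_n(t)>0$. Let $\bw$ satisfy $A_j^\top\bw=1$ for all $j\le m$. Then $A_n^\top\bw=1-\theta/2$. Also $\bw^\top\bb\ge\OPT$, because it is the sum of the positive coefficients that define $\bb$. Since $A\bx(t)\to\bb$ by~\eqref{eq:state}, and
\[
\|\bx(t)\|_1\ge\bw^\top A\bx(t)+\tfrac\theta2\,\bx_n(t),
\]
we conclude that $\liminf\|\bx(t)\|_1>\OPT$.

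This matrix has unit columns. For unit rows, multiply $A$ by $\sqrt{m/n}$, $\bb$ by $\sqrt{n/m}$, and $\alpha$ by $n/m$. The potentials and spikes are unchanged, $\bx(t)$ and $\OPT$ are both multiplied by $n/m$, and $z$ changes by a factor $1+o(1)$. \qed

\end{document}
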